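\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Causal Bandits: A Greedy Route to the\\ Pareto Optimal Frontier of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit bandit problems in which each action reveals a context that may, or may not, $d$-separate the action from its reward. Liu, Attias and Roy (2024) determined, up to a logarithmic factor, which regret rates one algorithm can guarantee in the two cases at once. Their upper bound relies on the theory of dynamic balancing for model selection. We give a short, self-contained proof of their theorem. Our algorithm is greedy: it ranks its options by average reward, after granting each option a fixed initial credit. A pathwise inequality shows that an option can cost no more than its credit, so the causal assumption never has to be tested, and one supermartingale supplies all the concentration we need. The argument has explicit constants, and it removes the logarithmic factor from the rate in arbitrary environments.
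\end{abstract}

\section{Introduction}

A decision maker who suspects that a problem has useful structure would like to profit from it, and to be protected if the suspicion is wrong. This paper concerns that trade-off for multi-armed bandits with \emph{post-action contexts}. In each of $T$ rounds, the learner picks an action from a set $\cA$ and then sees a reward together with a context from a set $\cZ$.

The context is useful when the environment is \emph{conditionally benign}, meaning that the action influences the reward only through the context. The C-UCB algorithm of \citet{lu} then has regret $\tilde O(\sqrt{|\cZ|T})$, which can be far below the usual $\sqrt{|\cA|T}$. However, \citet{bilodeau} showed that C-UCB can have linear regret in other environments, and that no algorithm has the optimal rate in both classes.

\citet{liu} identified the optimal trade-off: a rate $R_1$ in benign environments is compatible with a rate $R_2$ in all environments essentially when $R_1R_2\ge|\cA|T$. Most of the work lies in the upper bound. They prove anytime high-probability regret bounds for UCB and C-UCB, and pass them to the dynamic balancing theorem of \citet[Theorem~22]{db}. That theorem, whose proof they do not reproduce, analyzes a meta-algorithm that weights its base learners, biases their rewards, and switches them off and on with a misspecification test. This leads to our question:
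\begin{center}
\emph{Can the frontier be reached by a direct argument,\\ with no test of whether the causal structure is present?}
\end{center}
We show that it can.
\begin{itemize}[leftmargin=0.4cm]
\item In Section~\ref{sec:upper}, we attain the whole frontier with a greedy rule. A three-line inequality (Lemma~\ref{lem:credit}) takes the place of the model selection theorem. There is no UCB base learner, and one concentration lemma (Lemma~\ref{lem:conc}) serves for both actions and contexts. The only result quoted in the analysis is Ville's inequality. The bound is also slightly stronger than the original, since a logarithm multiplies only the term $\sqrt{|\cZ|T}$ of the benign rate.
\item In Section~\ref{sec:lower}, we complete the theorem with the matching lower bound. We claim no new idea there. We use the known change-of-measure argument, on simpler instances whose contexts are deterministic.
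\end{itemize}

\subsection{Related Work}

\paragraph{Causal bandits.}
The model goes back to \citet{llr}, and the adaptivity question to \citet{bilodeau}. From C-UCB \citep{lu} we take the idea of averaging optimistic context values under the known marginals, along with the usual optimism argument. We normalize by expected context counts, as in the multiple importance sampling estimator used by \citet{papini}. When the causal structure is assumed to hold, \citet{drazkowski} recently obtained regret $O(\sqrt{\min\{|\cA|,|\cZ|\}T})$.

\paragraph{Model selection.}
The closest precedent for Lemma~\ref{lem:credit} is the regret balancing analysis of \citet[Theorem~2.1]{app}. They form an optimistic value from each learner's total reward and a regret bound, examine each learner at its last play, and note that single arms can serve as learners. Their guarantee is the number of learners times the largest regret bound, so it gives no trade-off between two rates. We select by the optimistic value itself, with fixed and unequal credits, and we pay only the sum of the credits. The combiner of \citet{cdp} does give such trade-offs, including the analogous frontier for misspecified linear bandits. It uses shifted confidence bounds and an elimination test, and it needs separate regret analyses of its base learners.

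\paragraph{Greedy indices.}
Our index is a form of optimistic initialization and is not new. \citet{zhou} study it for Bernoulli arms with a common regularizer, in an asymptotic regime. They split the regret into a transient cost and a term governed by the minima of the indices, and the first bound of Theorem~\ref{thm:greedy} has the same shape. Boundary crossing was used earlier to analyze greedy policies by \citet{bayati}, and bonuses of order $1/n$ after $n$ plays appear in \citet{szz}. Lemma~\ref{lem:conc} is a standard line-crossing bound in the style of \citet{howard}.

\paragraph{Pareto optimal frontier.}
\citet{lattimore} found the same product trade-off for ordinary bandits with one favored arm, and attained it by treating the arms unequally. In our algorithm, a causal learner occupies the place of the favored arm. Our lower bound follows his argument and those of \citet{bilodeau} and \citet{liu}.

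\section{Problem Setup}

Let $\cA$ and $\cZ$ be finite sets of actions and contexts, and let $T$ be the horizon. We abbreviate
\[
K=|\cA|,\qquad m=|\cZ|,\qquad L=\log_2(T+1),
\]
and write $\log$ for the natural logarithm. An environment $\nu=(\nu_a)_{a\in\cA}$ consists of one distribution on $\cZ\times[0,1]$ for each action. In round $t$, a policy chooses $A_t$ as a function of the history $H_{t-1}=(A_s,Z_s,Y_s)_{s<t}$ and observes a fresh sample $(Z_t,Y_t)\sim\nu_{A_t}$. Let $q_a$ be the context marginal of $\nu_a$ and let $\mu_a$ be its mean reward. Fix an optimal action $a^*$ and put $\mu^*=\mu_{a^*}$. The expected regret is
\[
\E[\Reg(T)]=\E\Big[\sum_{t=1}^T(\mu^*-\mu_{A_t})\Big]=T\mu^*-\E\Big[\sum_{t=1}^TY_t\Big].
\]

\paragraph{Conditionally benign property.}
The favorable structure is formalized as follows.
\begin{definition}[\citealp{bilodeau}]
An environment $\nu$ is \emph{conditionally benign} if some distribution $p$ on $\cZ\times[0,1]$ satisfies, for every action $a$, that $q_a\ll p(Z)$ and $\nu_a(Y\mid Z)=p(Y\mid Z)$ almost surely.
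\end{definition}
For such an environment put $\mu_z=\E_p[Y\mid Z=z]\in[0,1]$, with $\mu_z=0$ if $z$ has probability zero under $p$. The upper bound uses only the identities
\begin{equation}\label{eq:benign}
\E_{\nu_a}\big[Y\,\I\{Z=z\}\big]=q_a(z)\mu_z,
\qquad
\mu_a=\sum_{z\in\cZ}q_a(z)\mu_z .
\end{equation}

\subsection{Adaptivity}

As in \citet{liu}, an \emph{algorithm} receives $\cA$, $\cZ$, $T$ and the true marginals $q=(q_a)_{a\in\cA}$, and returns a policy. It is not told whether the environment is benign. In particular, it runs the same policy in any two environments that have the same marginals.

\section{The Pareto Regret Frontier}

We recall the terminology of \citet{liu}. A rate is a function of $(T,\cA,\cZ)$, whose arguments we suppress.
\begin{definition}
A pair of rates $(R_1,R_2)$ is \emph{realizable} if one algorithm, for all $\cA$, $\cZ$ and $T$, has expected regret at most $R_1$ in every conditionally benign environment and at most $R_2$ in every environment. The pair is \emph{reasonable} if $R_1\ge\sqrt{mT}$ and $R_2\ge\sqrt{KT}$.
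\end{definition}
Our goal is their main theorem, which we state with explicit constants.
\begin{theorem}[{\citealp[Theorem~3.2]{liu}}]\label{thm:main}
The following statements hold.
\begin{enumerate}[leftmargin=1.5em]
\item Upper bound ($T\ge2$): for every reasonable pair with $R_1R_2\ge KT$, the pair $(42R_1\log T,\,42R_2\log T)$ is realizable.
\item Lower bound ($K,m\ge2$): every realizable pair satisfies $R_2>T/32$ or $R_1R_2\ge KT/256$.
\end{enumerate}
\end{theorem}
\begin{remark}
The size conditions are implicit in the original statement and cannot be dropped. At $T=1$ the factor $\log T$ vanishes, and if $K=1$ or $m=1$ then every policy has zero regret in benign environments.
\end{remark}

\subsection{Upper Bounds}\label{sec:upper}

The learner chooses among $K+1$ \emph{options}. Option $a\in\cA$ plays the action $a$. Option $0$, the causal option, plays the action that looks best if the environment is benign. Treat $\{0\}$, $\cA$ and $\cZ$ as disjoint sets. Every option and every context $j$ has a reward total $S_j(t)$ and a count $N_j(t)$ after $t$ rounds, as well as a fixed \emph{credit} $b_j\ge0$. Its \emph{index} is
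\begin{equation}\label{eq:index}
U_j(t)=\frac{S_j(t)+b_j}{N_j(t)+1}.
\end{equation}
Algorithm~\ref{alg} is greedy with respect to these indices. Ties are broken in a fixed order, so the option $i_t$ and the action $A_t$ are functions of $H_{t-1}$.

\begin{algorithm}[ht]
\caption{Greedy with credits}\label{alg}
\textbf{Input:} Marginals $q$, horizon $T$, action credit $b>0$ and causal credit $b_0\ge0$.
\begin{enumerate}
\item Set $b_a=b$ for $a\in\cA$ and $b_z=\beta:=\sqrt{T/m}$ for $z\in\cZ$. Start every $S_j$ and $N_j$ at $0$.
\item \textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Select the option $i_t\in\{0\}\cup\cA$ with the largest index $U_i(t-1)$.
\item If $i_t\in\cA$, play $A_t=i_t$. If $i_t=0$, play $A_t\in\arg\max_{a\in\cA}\sum_zq_a(z)U_z(t-1)$.
\item Observe $(Z_t,Y_t)$. Add $Y_t$ to $S_{i_t}$ and add $1$ to $N_{i_t}$.
\item If $i_t=0$, also add $Y_t$ to $S_{Z_t}$, and add $q_{A_t}(z)$ to $N_z$ for every $z\in\cZ$.
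\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
For all $K,m,T\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
\E[\Reg(T)]&\le b_0+Kb+3T/b &&\text{in every environment;}\label{eq:all}\\
\E[\Reg(T)]&\le Kb+13L\sqrt{mT} &&\text{if $\nu$ is conditionally benign and $b_0=4L\sqrt{mT}$.}\label{eq:ben}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper} and rests on one observation. If some option's index never falls below $\theta$, then the learner earns $\theta$ per round, less the total credit $b_0+Kb$, however the other options behave. The optimal action typically keeps its index above $\mu^*-O(1/b)$, which gives \eqref{eq:all}. In a benign environment, the causal option typically keeps its index above $\mu^*-O(L\sqrt{m/T})$, which gives \eqref{eq:ben}. Varying $b$ then traces out the frontier, because the product of $Kb$ and $T/b$ is $KT$.

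\begin{corollary}\label{cor}
If $R_2\ge\sqrt{KT}$, then $\big(KT/R_2+13L\sqrt{mT},\ 8R_2\big)$ is realizable.
\end{corollary}
\begin{proof}
If $L^2m\le K$, take $b=T/R_2$ and $b_0=4L\sqrt{mT}$. Then \eqref{eq:ben} is the first rate. Since $b_0\le4\sqrt{KT}\le4R_2$ and $Kb\le R_2$, the bound \eqref{eq:all} is at most $8R_2$. If $L^2m>K$, take $b=\sqrt{T/K}$ and $b_0=0$. Then the bound \eqref{eq:all} equals $4\sqrt{KT}$, which is at most both $4L\sqrt{mT}$ and $4R_2$.
\end{proof}

For a reasonable pair with $R_1R_2\ge KT$, the two rates in Corollary~\ref{cor} are at most $14LR_1$ and $8R_2$. As $1\le L\le3\log T$ for $T\ge2$, this gives the upper bound in Theorem~\ref{thm:main}.

\subsection{Lower Bounds}\label{sec:lower}

The cost $Kb=KT/R_2$ cannot be avoided. To guarantee regret $R_2$ everywhere, a learner must rule out, for each action separately, a hidden advantage of order $\Delta=R_2/T$. This takes about $\Delta^{-2}$ plays of the action, and in a benign environment each of them may cost $\Delta$. The next statement is the lower bound in Theorem~\ref{thm:main}. It is proved in Appendix~\ref{app:lower}.

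\begin{theorem}\label{thm:lower}
Let $(R_1,R_2)$ be realizable. Whenever $K,m\ge2$ and $R_2\le T/32$, we have $R_1R_2\ge(K-1)T/128\ge KT/256$.
\end{theorem}

\section{Conclusions and Discussions}

A greedy rule with unequal credits attains the Pareto frontier of \citet{liu}, and the price of adaptivity appears in it as the total credit given to the individual actions. Corollary~\ref{cor} and Theorem~\ref{thm:lower} match up to universal constants on the part of the frontier where $R_1\ge L\sqrt{mT}$. We have not removed the logarithm near the endpoint $R_1=\sqrt{mT}$. Since Lemma~\ref{lem:credit} does not depend on how option $0$ chooses its actions, one could try a sharper causal learner there, such as that of \citet{drazkowski}. This would require control of the minimum of its index over time, which an expected regret bound does not directly provide.

\appendix

\section{Regret Analysis for Greedy with Credits}\label{app:upper}

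\subsection{Preliminaries}

The first lemma is the entire model selection argument.

\begin{lemma}\label{lem:credit}
Suppose that an option $i$ and a random variable $V\ge0$ satisfy $U_i(t)\ge\mu^*-V$ for all $0\le t<T$. Then
\[
\E[\Reg(T)]\le b_0+Kb+T\,\E[\min\{V,1\}].
\]
\end{lemma}
\begin{proof}
Put $\theta=\mu^*-\min\{V,1\}$. Indices are nonnegative, so the index of $i$, and hence that of the selected option, is always at least $\theta$. If option $j$ is selected for the last time in round $t$, then
\[
\theta N_j(T)=\theta\,\big(N_j(t-1)+1\big)\le S_j(t-1)+b_j\le S_j(T)+b_j .
\]
The outer inequality also holds if $j$ is never selected. Summing over all options gives $\theta T\le\sum_tY_t+b_0+Kb$ on every sample path. Now take expectations.
\end{proof}

For the second lemma, call an action or context $j$ \emph{unbiased} if, in every round $t$, the increments $X_t=S_j(t)-S_j(t-1)$ and $w_t=N_j(t)-N_j(t-1)$ satisfy
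\[
\E[X_t\mid H_{t-1}]=\mu_jw_t .
\]
Both increments lie in $[0,1]$, and $w_t$ is a function of $H_{t-1}$. Every action $a$ is unbiased in every environment, as $w_t=\I\{i_t=a\}$ and $X_t=w_tY_t$. In a benign environment every context $z$ is unbiased by \eqref{eq:benign}, as $w_t=\I\{i_t=0\}\,q_{A_t}(z)$ and $X_t=\I\{i_t=0\}\,Y_t\,\I\{Z_t=z\}$.

We use Ville's inequality: a nonnegative supermartingale $(M_t)$ satisfies $\mathbb P[\max_tM_t\ge u]\le\E[M_0]/u$ for all $u>0$ \citep[Theorem~3.9]{book}.

\begin{lemma}\label{lem:conc}
Let $\cJ$ be a nonempty set of unbiased actions or contexts, all with the same credit $\gamma>0$. Let $D$ be the smallest nonnegative number such that
\begin{equation}\label{eq:band}
\mu_j-D\le U_j(t)\le\mu_j+D+\frac{2\gamma}{N_j(t)+1}
\qquad\text{for all $j\in\cJ$ and $0\le t\le T$.}
\end{equation}
Then $\E[\min\{D,1\}]\le\log(9|\cJ|)/\gamma$.
\end{lemma}
\begin{proof}
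Fix $j\in\cJ$ and $|\lambda|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $X_t^2\le X_t$,
\[
\E[e^{\lambda X_t}\mid H_{t-1}]\le1+(\lambda+\lambda^2)\mu_jw_t\le e^{\lambda(\mu_j+\lambda)w_t}.
\]
Therefore
\[
M^\lambda_t=\exp\Big(\lambda\big[S_j(t)-(\mu_j+\lambda)(N_j(t)+1)\big]\Big)
\]
is a supermartingale, and $M_0^\lambda\le e^{|\lambda|-\lambda^2}\le e^{1/4}<3/2$. Let $x\in(0,1]$. With $x$ in place of $D$, the left inequality in \eqref{eq:band} is equivalent to $M_t^{-x}\le e^{\gamma x}$, and the right one to $M_t^{x}\le e^{\gamma x}$. Ville's inequality and a union bound give $\mathbb P[D>x]\le3|\cJ|e^{-\gamma x}$. Hence
\[
\E[\min\{D,1\}]\le\int_0^\infty\min\{1,3|\cJ|e^{-\gamma x}\}\,dx=\frac{1+\log(3|\cJ|)}{\gamma}\le\frac{\log(9|\cJ|)}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

\paragraph{Arbitrary environments.}
Take $D$ from Lemma~\ref{lem:conc} with $\cJ=\{a^*\}$ and $\gamma=b$. Then $U_{a^*}(t)\ge\mu^*-D$ for all $t$, and $\E[\min\{D,1\}]\le3/b$. Lemma~\ref{lem:credit} gives \eqref{eq:all}.

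\paragraph{Conditionally benign environments.}
We may assume $m\le T$, since the regret never exceeds $T$. Take $D$ from Lemma~\ref{lem:conc} with $\cJ=\cZ$ and $\gamma=\beta$. We claim that $U_0(t)\ge\mu^*-3D$ for all $t$.

In a round $s$ with $i_s=0$, the relations \eqref{eq:benign} and \eqref{eq:band} and the choice of $A_s$ give
\begin{align*}
\mu^*-D&\le\sum_zq_{a^*}(z)U_z(s-1)\le\sum_zq_{A_s}(z)U_z(s-1)\\
&\le\sum_zq_{A_s}(z)\mu_z+D+2\beta\sum_z\frac{q_{A_s}(z)}{N_z(s-1)+1}.
\end{align*}
As $u\le\log_2(1+u)$ on $[0,1]$, the last fraction is at most $\log_2(N_z(s)+1)-\log_2(N_z(s-1)+1)$. For each $z$, these differences add up to at most $L$. Summing over the rounds $s\le t$ with $i_s=0$ thus yields
\[
(\mu^*-2D)N_0(t)\le\sum_z\mu_zN_z(t)+2m\beta L .
\]
Next, \eqref{eq:band} and \eqref{eq:index} give $(\mu_z-D)N_z(t)\le U_z(t)N_z(t)\le S_z(t)+\beta$. By construction $\sum_zN_z(t)=N_0(t)$ and $\sum_zS_z(t)=S_0(t)$, so
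\[
\sum_z\mu_zN_z(t)\le DN_0(t)+S_0(t)+m\beta .
\]
Combine the last two displays and add the inequality $\mu^*-3D\le1$. Since $m\beta=\sqrt{mT}\ge1$ and $L\ge1$,
\[
(\mu^*-3D)\big(N_0(t)+1\big)\le S_0(t)+2m\beta L+m\beta+1\le S_0(t)+b_0 ,
\]
which is the claim.

Lemma~\ref{lem:credit} with $V=3D$, followed by Lemma~\ref{lem:conc}, now gives
\[
\E[\Reg(T)]\le b_0+Kb+\frac{3T\log(9m)}{\beta}=Kb+\big(4L+3\log(9m)\big)\sqrt{mT}.
\]
Finally, $9m\le9T\le(T+1)^4$ implies $\log(9m)\le3L$, and \eqref{eq:ben} follows.\qed

\section{Proof of the Lower Bound}\label{app:lower}

We use two textbook facts \citep[Chapter~14 and Lemma~15.1]{book}. Let $P$ and $P'$ be the laws of $H_T$ when one policy is run in environments $\nu$ and $\nu'$, and let $F_a$ be the fraction of rounds in which it plays $a$. Pinsker's inequality states that $2(\E_{P'}[F]-\E_P[F])^2\le\KL(P\,\|\,P')$ for every $[0,1]$-valued function $F$ of $H_T$. The divergence decomposition states that $\KL(P\,\|\,P')=T\sum_a\E_P[F_a]\,\KL(\nu_a\,\|\,\nu'_a)$.

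\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm that realizes $(R_1,R_2)$. Its first action is chosen before any reward is seen and may be suboptimal, so $R_2>0$. Put $\Delta=4R_2/T\in(0,1/8]$. Fix an action, labeled $1$, and two distinct contexts $z_1,z_2$.

In the environment $\nu$, action $1$ always gives context $z_1$ and a $\Ber(\frac12+\Delta)$ reward. Every other action always gives context $z_2$ and a $\Ber(\frac12)$ reward. The context determines the law of the reward, so $\nu$ is conditionally benign.

Fix $a\ne1$, and obtain $\nu'$ from $\nu$ by changing the reward of $a$ to $\Ber(\frac12+2\Delta)$. The marginals are unchanged, so the algorithm runs the same policy in both environments. Playing $a$ costs $\Delta$ in $\nu$, and playing anything else costs at least $\Delta$ in $\nu'$. Both regrets are at most $R_2=T\Delta/4$, so $\E_P[F_a]\le1/4$ and $\E_{P'}[F_a]\ge3/4$. The two facts above give
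\[
\frac12\le\KL(P\,\|\,P')=T\,\E_P[F_a]\cdot\frac12\log\frac1{1-16\Delta^2}\le16\Delta^2\,T\,\E_P[F_a],
\]
where the last step uses $-\log(1-u)\le2u$ for $0\le u\le1/4$. This holds for every $a\ne1$, and the regret in $\nu$ is at most $R_1$. Therefore
\[
R_1\ge\Delta T\sum_{a\ne1}\E_P[F_a]\ge\frac{K-1}{32\Delta}=\frac{(K-1)T}{128R_2}.\qedhere
\]
\end{proof}

\end{document}
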